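\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\d{\mathrm{d}}
\def\ind{\mathbf{1}}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Nonexistence of optimal mixed relaxed singular controls\\ for linear SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We construct a mixed relaxed-singular control problem which has no optimal control on any probability space. The first state component is a nondegenerate scalar diffusion with controlled volatility, and the second is the singular control itself. The running cost is smooth and bounded, and the singular control has unit cost. This disproves an existence theorem of Andersson (2008). For a class of two dimensional systems whose coefficients depend only on the action, and whose first component has positive volatility, we determine exactly when an optimal control exists for every smooth running cost. In that class, independent noise in the second component restores existence. A second example shows that it need not do so if the drift is random.
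\end{abstract}

\section{Introduction}

Our aim is to find the limits of the existence theory for mixed relaxed-singular control problems in which the control enters the diffusion coefficient. We work in the setting of Andersson \cite{A}. The state has two components. A control with values in the probability measures on an action space $U$ acts on the first component, by averaging its drift and its diffusion coefficient. A nondecreasing singular control may act on both components. Theorem 3.1 of \cite{A} asserts that an optimal control exists if the probability space may be chosen along with it.

\medskip\noindent The following example contains the whole difficulty. Take $U=\{1,2\}$, so that a measure on $U$ can be identified with its mean $u\in[1,2]$. Let
\begin{equation}\label{ex}
x_t=x_0+\int_0^t u_s\,\d B_s,\qquad y_t=y_0+\xi_t,
\end{equation}
where $\xi$ is nondecreasing, and minimize
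\[
J(u,\xi)=\E\Big(\int_0^T\big(h_0(t,x_t,y_t)+u_t\,h_1(t,x_t,y_t)\big)\d t+\xi_T\Big).
\]
The dynamics and the cost are affine in $u$, which ranges over a compact interval. The cost is coercive in $\xi$, and there is no terminal cost. The process $x$ is uniformly nondegenerate, and $y$ does not depend on $u$. We show that there are nevertheless smooth functions $h_0,h_1$, bounded together with all their derivatives, for which the infimum is not attained.

\medskip\noindent The reason is that $y$ can be made to serve as a memory. A suitable cost confines it to a Cantor set and makes its $n$th digit count the crossings of a grid of mesh $\delta_n$ by $x$. The Markovian cost can then monitor the quadratic variation of $x$ on infinitely many scales. An optimal control would have to satisfy $u_t\in\{1,2\}$ and $u_t^2=5/2$ on a common set of times of positive measure.

\medskip\noindent There are three main results. They concern the system
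\[
\d x_t=\upsilon_t(\mu_t)\d t+\chi(\mu_t)\d B^x_t+G^x\d\xi_t,\qquad
\d y_t=\rho\,\d B^y_t+G^y\d\xi_t,
\]
with $\chi>0$, a smooth bounded running cost which may depend on the action, unit cost of $\xi$, and no terminal cost. Suppose first that $\upsilon$ depends on the action only. Theorem \ref{main} gives a cost without optimal control whenever
\[
\chi\text{ is not constant},\qquad G^y\neq0,\qquad \rho=0 .
\]
One cost serves for all initial states in a prescribed bounded set. Theorem \ref{exist} shows that in every other case an optimal control exists. Finally, Theorem \ref{random} shows that with a bounded random drift, as allowed in \cite{A}, existence can fail even though $(x,y)$ is uniformly elliptic.

\medskip\noindent The classical existence theorems, see \cite{ENJ} and, for singular controls, \cite{HS}, either average the \emph{square} of the diffusion coefficient or impose a convexity condition involving this square. The coefficient itself is averaged in \cite{AD} and \cite{A}, as is natural for portfolio weights. Bahlali, Mezerdi and Mezerdi \cite{BMM} showed that the state is then not continuous in the control, so that compactness does not yield existence. The additional noise which appears in the limit is described by Kotlov \cite{Ko}. This discontinuity undermines the proof in \cite{A}, but it does not decide the statement. Nondegenerate Markovian problems have optimal controls without any convexity \cite{FS,K80}, and the usual chattering examples need a noiseless component driven by $u$, which \eqref{ex} does not have. In the examples of \cite{WZ} and \cite{CR}, a strong optimal control or a strong solution of the optimal feedback equation is missing, but a weak one exists. We know of no earlier example in which a singular control with coercive cost destroys weak existence for a nondegenerate controlled diffusion.

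\medskip\noindent Several ingredients are borrowed. We describe a monotone control by its passage times, as in \cite{BK}. The recovery of quadratic variation from crossings is classical, see \cite{CLPT}. The use of infinitely many scales, none of which comes first, is in the spirit of Tsirelson \cite{Ts}. Theorem \ref{exist} is proved with standard tools, namely penalization, cf.\ \cite{MT}, and Krylov's estimates.

\medskip\noindent Section \ref{form} sets up the problem. The examples are constructed in Section \ref{non}, and the matching existence result is proved in Section \ref{pos}. Section \ref{fin} applies both to reinsurance with capital injections.

\section{Formulation of the problem}\label{form}

Fix $T>0$ and a compact subset $U$ of a Euclidean space. For $\mu$ in the set $\mathcal P(U)$ of probability measures on $U$, write $f(\mu)=\int_Uf(u)\mu(\d u)$. The state equation and the cost functional are
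\begin{align}
x_t&=x_0+\int_0^t\upsilon_s(\mu_s)\d s+\int_0^t\chi(\mu_s)\d B^x_s+G^x\xi_t,
\qquad y_t=y_0+\rho B^y_t+G^y\xi_t,\label{state}\\
J(\mu,\xi)&=\E\Big(\int_0^Th(t,x_t,y_t,\mu_t)\d t+\xi_T\Big).\label{cost}
\end{align}
We use the following assumptions.
\begin{itemize}
\item[(A.1)] $\chi:U\to(0,\infty)$ is continuous, and $G^x\in\R$, $G^y\ge0$, $\rho\ge0$ are constants.
\item[(A.2)] $\upsilon_t(u)=\upsilon(u)$ for a continuous function $\upsilon:U\to\R$.
\item[(A.3)] $h$ is infinitely differentiable in $(t,x,y)$. It is bounded and continuous on $[0,T]\times\R^2\times U$, and so is each of these derivatives.
\end{itemize}
Assumption (A.2) is dropped only in Theorem \ref{random}, where $\upsilon_t(u)$ is a bounded continuous function of $(u,B^y_t)$.

\begin{definition}
A relaxed control consists of
\begin{itemize}
\item[(i)] a filtered probability space satisfying the usual conditions, with a two dimensional Brownian motion $B=(B^x,B^y)$;
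\item[(ii)] a progressively measurable $\mathcal P(U)$-valued process $\mu$;
\item[(iii)] an adapted, nondecreasing, left continuous process $\xi$ with $\xi_0=0$ and $\E\xi_T<\infty$.
\end{itemize}
It is strict if every $\mu_t$ is a Dirac measure, and optimal if it minimizes $J$ among all relaxed controls.
\end{definition}

\begin{remark}\label{rem}
For $G^x,G^y>0$ this is the case $\phi=\psi=0$, $k=1$, $g=0$ of the problem in \cite{A}, and all assumptions made there hold. A vector valued singular control whose components have the same effect and cost reduces to a scalar one. In \cite{A}, $\xi_T$ must have moments of all orders. Our examples apply to that class too, since their minimizing sequences have bounded $\xi$.
\end{remark}

\noindent A function is called \emph{smooth} if it is $C^\infty$ and bounded together with each of its derivatives. Every open subset of a Euclidean space equals $\{f>0\}$ for some smooth $f\ge0$, obtained by adding countably many bump functions with small weights. If the set is periodic in one variable, $f$ can be chosen periodic in that variable.

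\section{Nonexistence of an optimal control}\label{non}

In Sections \ref{prel}--\ref{costsec} we assume (A.1) and (A.2), with $\rho=0$, $G^y>0$ and $\chi$ not constant. We also fix a bounded set of initial states. After replacing $(x,y)$ by $(x-G^xy/G^y,\;y/G^y-\mathrm{const})$, we may suppose that for some $L>0$
\begin{equation}\label{norm}
G^x=0,\qquad y_t=y_0+\xi_t,\qquad |x_0|\le L,\qquad -L\le y_0\le0 .
\end{equation}
Let $u_-$ minimize and $u_+$ maximize $\chi$. Define $a$ and $\kappa>0$ by
\[
\chi(u_\pm)^2=a\pm\kappa .
\]
Put $S=T/2$ and $\tau_R=\inf\{t:|x_t|\ge R\}$. Since the coefficients are bounded, we can fix $R>L$ such that $\P(\tau_R\le S)\le1/4$ for all controls and all initial states in \eqref{norm}. Finally, let
\[
\zeta=S\wedge\tau_R,\qquad \theta_v=\inf\{t:y_t>v\}.
\]

\subsection{Preliminary results}\label{prel}

We shall choose the value function first and derive the cost from it.

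\begin{lem}\label{verif}
Let $V(t,x,y)$ be smooth with $V(T,\cdot)=0$, let $r$ satisfy \textnormal{(A.3)}, and set
\begin{equation}\label{hdef}
h=-V_t-\upsilon(u)V_x-\tfrac12\chi(u)^2V_{xx}+r .
\end{equation}
Then every relaxed control satisfies
\begin{equation}\label{id}
J(\mu,\xi)=V(0,x_0,y_0)+\E\int_0^T\Delta(t,x_t,y_t,\mu_t)\d t
+\E\int_{y_0}^{y_T}(1+V_y)(\theta_v,x_{\theta_v},v)\d v,
\end{equation}
where $\Delta(t,x,y,\mu)=r(t,x,y,\mu)-\frac12V_{xx}(t,x,y)\operatorname{Var}_\mu(\chi)$.
\end{lem}

\begin{proof}
Apply It\^o's formula to $V(t,x_t,y_t)$. The continuous part and the jumps of $y$ together contribute $\int_{y_0}^{y_T}V_y(\theta_v,x_{\theta_v},v)\d v$. The variance appears because the second order term contains $(\int\chi\,\d\mu_t)^2$, whereas $h(\cdot,\mu_t)$ contains $\int\chi^2\d\mu_t$.
\end{proof}

\noindent For $\delta>0$ let $F^m(\delta)=\delta\,([0,1]+2m+4\Z)$. This set depends only on the parity of $m$. Given a stopping time $\alpha\le S$, count the alternate visits to the two sets by
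\[
\sigma_0=\alpha,\qquad \sigma_{m+1}=\inf\{t\ge\sigma_m:x_t\in F^m(\delta)\},\qquad
\nu_t=\#\{m\ge1:\sigma_m<t\}.
\]

\begin{lem}\label{cross}
\textnormal{(i)} Almost surely, $x$ takes values both above and below $x_\alpha$ in every right neighbourhood of $\alpha$.

\noindent\textnormal{(ii)} For each $\varepsilon>0$ there is a $\delta>0$, independent of the control, of $x_0$ and of $\alpha$, such that
\[
\P\Big(\sup_{\alpha\le t\le S}\big|2\delta^2\nu_t-(\langle x\rangle_t-\langle x\rangle_\alpha)\big|>\varepsilon\Big)\le\varepsilon .
\]
\end{lem}

\begin{proof}
The ratio $\upsilon(\mu)/\chi(\mu)$ is bounded. By Girsanov's theorem, $x$ is a martingale under an equivalent measure $\mathbb Q$, and $\P(\cdot)\le c\,\mathbb Q(\cdot)^{1/2}$ with $c$ independent of the control. Under $\mathbb Q$, the process $x$ after $\alpha$ is a Brownian motion run with the clock $\langle x\rangle_t-\langle x\rangle_\alpha$. This clock is strictly increasing and at most $(a+\kappa)T$. This proves (i), and reduces (ii) to a Brownian motion with arbitrary starting point on a fixed time interval.

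For a Brownian motion, $\E(\sigma_2-\sigma_0)\le5\delta^2$. For $m\ge2$, the position at time $\sigma_m$ is an endpoint of a component of $F^{m-1}(\delta)$. The two neighbouring components of $F^m(\delta)$ lie at distances $\delta$ and $2\delta$ from it. Hence the variables $(\sigma_{m+1}-\sigma_m)/\delta^2$, $m\ge2$, are independent and identically distributed with mean $2$, and their law depends neither on $\delta$ nor on the starting point. The strong law of large numbers gives (ii).
\end{proof}

\subsection{The singular control as a counter}

Let numbers $\delta_n>0$ and integers $M_n\ge1$, $n\ge1$, be given. They will be chosen in Section \ref{forcing}. A \emph{word} of length $n\ge0$ is a sequence $w=m_1\dots m_n$ of integers with $0\le m_i\le M_i$. Define closed sets
\[
F_n^m=F^m(\delta_n)\cup\{|x|\ge R\}\quad(m<M_n),\qquad F_n^{M_n}=\emptyset,\qquad
D_w=F_1^{m_1}\cup\dots\cup F_n^{m_n}.
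\]

Let $K_\emptyset=[0,1]$. For $w$ of length $n-1$, cut $K_w$ into $2M_n+1$ equal intervals. Call the first, third, fifth, \dots\ of them, taken closed, $K_{w0},K_{w1},\dots,K_{wM_n}$. This produces a Cantor set $K$ of measure zero. Each $y\in K$ has digits $m_1(y),m_2(y),\dots$, which are locally constant functions on $K$. If the last digit of $w$ is not maximal, we say that $w$ \emph{has a gap}, and let $\Gamma_w$ be the open interval removed immediately to the right of $K_w$. These gaps make up $[0,1]\setminus K$.

Given the process $x$, define stopping times by $\alpha_\emptyset=0$ and
\[
\beta_w=\inf\{t\ge\alpha_w:x_t\in D_w\}\wedge S,\qquad
\alpha_{w0}=\alpha_w,\qquad \alpha_{w(m+1)}=\beta_{wm}.
\]
We have $D_{wm}\supset D_w$, with equality for maximal $m$. Therefore the intervals $(\alpha_{wm},\beta_{wm}]$, some of which may be empty, partition $(\alpha_w,\beta_w]$ in increasing order. For $0<t\le S$ define $Y_t\in K$ by
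\[
Y_t\in K_w\iff\alpha_w<t\le\beta_w ,
\]
and set $Y_0=y_0$ and $Y_t=Y_S$ for $t>S$. Then $Y$ is adapted, nondecreasing and left continuous. Its $n$th digit counts the crossings on the scale $\delta_n$ since the last change of an earlier digit.

The process $Y$ depends on the whole past of $x$. The next lemma characterizes it by two conditions on the current state. Introduce the closed set
\[
C=\{(x,y)\in\R\times K:\ x\notin\operatorname{int}D_w\text{ for every $w$ with }y\in K_w\}.
\]

\begin{lem}\label{counter}
\textnormal{(i)} We have $(x_t,Y_t)\in C$ for $0<t\le S$, and $Y_t=1$ for $\tau_R<t\le S$. If $Y$ passes the gap $\Gamma_w$, it does so at time $\beta_w$, and then $x_{\beta_w}\in D_w\cap[-R,R]$.

\noindent\textnormal{(ii)} Suppose that the state of a relaxed control almost surely satisfies
\begin{itemize}
\item[(a)] $(x_t,y_t)\in C$ for $0<t<\zeta$;
\item[(b)] for every gap $\Gamma_w$ and a.e.\ $v\in\Gamma_w$ with $\theta_v<\zeta$, we have $x_{\theta_v}\in D_w$.
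\end{itemize}
Then almost surely $y_t=Y_t$ for all $t<\zeta$.
\end{lem}

\begin{proof}
Order the words which have a gap by length, and then lexicographically. For such a word $w$ there are two possibilities. Either $\min K_w=0$ and $\alpha_w=0$, or $\min K_w$ is the right endpoint of $\Gamma_{w'}$ for an earlier word $w'$, and $\alpha_w=\beta_{w'}$.

(i) On $(\alpha_w,\beta_w)$ the process $x$ avoids $D_w$. By continuity it avoids $\operatorname{int}D_w$ on $(\alpha_w,\beta_w]$. If $w$ has a gap, then $D_w\supset\{|x|\ge R\}$, and induction gives $\beta_w\le\tau_R$. Moreover, for $0<t\le S$ the point $Y_t$ lies above $\Gamma_w$ exactly when $t>\beta_w$. The assertions follow.

(ii) Let $s_w=\inf\{t:y_t>\max K_w\}\wedge\zeta$. By (a), $\theta_v\wedge\zeta=s_w$ for all $v\in\Gamma_w$. We prove by induction that $s_w=\beta_w\wedge\zeta$.

The alternative above and the induction hypothesis show that $s_w\ge\alpha_w\wedge\zeta$, and that $y_t\ge\min K_w$ for $\alpha_w<t<\zeta$. If $s_w<\zeta$, then $x_{s_w}\in D_w$ by (b), so $s_w\ge\beta_w$. Thus in any case $s_w\ge\beta_w\wedge\zeta$.

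Suppose that $s_w>\beta_w$. Then $y_t\in K_w$ on $(\beta_w,s_w)$, so by (a) the process $x$ avoids $\operatorname{int}D_w$ there. But $x_{\beta_w}$ belongs to a nondegenerate closed interval contained in $D_w$. By Lemma \ref{cross}(i), this has probability zero.

Hence, for $0<t<\zeta$, the points $y_t,Y_t\in K$ lie on the same side of every gap, and so they coincide.
\end{proof}

\subsection{A switching rule which cannot be obeyed}\label{forcing}

For numbers $\eta_n>0$ define the \emph{phases}
\[
\varphi_n(t,y)=\frac{2\delta_n^2\,m_n(y)-at}{\eta_n},\qquad 0<t<S,\quad y\in K .
\]
Along $Y$, the phase $\varphi_n$ compares the measured quadratic variation with the target $at$. Split $\R\setminus\Z$ into
\[
\Lambda^+=(0,1)+4\Z,\qquad \Lambda^-=(2,3)+4\Z,\qquad \Lambda^0=(1,2)+2\Z,
\]
and put
\[
O_n^\pm=\big\{(t,y)\in(0,S)\times K:\ m_1(y)<M_1,\ \ \varphi_1,\dots,\varphi_{n-1}\in\Lambda^0,\ \ \varphi_n\in\Lambda^\pm\big\}.
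\]
These sets are pairwise disjoint and relatively open in $(0,S)\times K$. The switching rule will prescribe the action $u_\pm$ on $O_n^\pm$.

We now choose the parameters. Let $\mathcal T_n$ be the finite set of times $t\in(0,S)$ such that $\varphi_i(t,y)\in\Z$ for some $i\le n$ and some $y\in K$. Remove from $(0,S)$ the set $\mathcal T_n$ and the times $\beta_w$ for words of length $n$. What remains consists of at most
\[
N_n=\#\mathcal T_n+\prod_{i\le n}(M_i+1)
\]
open intervals, which we call \emph{$n$-intervals}. The bound $N_n$ is deterministic and involves only parameters of index at most $n$. Starting from $N_0=\eta_0=1$, choose successively for $n\ge1$:
\begin{itemize}
\item $\eta_n>0$ such that
\begin{equation}\label{eta}
\eta_nN_{n-1}\le\min\big(\eta_{n-1}/40,\ \kappa S\,2^{-n-2}\big);
\end{equation}
\item $\delta_n$ from Lemma \ref{cross}(ii), with $\varepsilon=\min(\eta_n/8,\ 2^{-n-2}/N_{n-1})$;
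\item $M_n$ such that $2\delta_n^2M_n>(a+\kappa)S+\eta_n$.
\end{itemize}

\begin{lem}\label{rule}
No relaxed control has the following property: almost surely, for a.e.\ $t<\zeta$, the measure $\mu_t$ is the Dirac mass at $u_+$ or at $u_-$, and it is the Dirac mass at $u_\pm$ whenever $(t,Y_t)\in\bigcup_nO_n^\pm$.
\end{lem}

\begin{proof}
Suppose that such a control exists. Let $A_t=\langle x\rangle_t-at$, so that $|A_t'|=\kappa$ for a.e.\ $t<\zeta$.

\smallskip\noindent\emph{Step 1: the phases follow $A$.}
Apply Lemma \ref{cross}(ii) with $\delta=\delta_n$ and $\alpha=\alpha_w$, for every $n$ and every word $w$ of length $n-1$. The exceptional events have total probability at most $1/4$. So with probability at least $1/2$ none of them occurs and $\tau_R>S$. Fix such an outcome, on which the assumed property holds. The rest of the argument is pathwise.

For $t\in(\alpha_w,\beta_w]$ we have $m_n(Y_t)=\nu_t\wedge M_n$, and $\nu_t<M_n$ by the choice of $M_n$. In particular $m_1(Y_t)<M_1$. Each $(n-1)$-interval $I$ lies in one such $(\alpha_w,\beta_w]$. On $I$, the function
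\[
\psi_t=(A_t-\langle x\rangle_{\alpha_w})/\eta_n
\]
therefore satisfies
\begin{equation}\label{follow}
|\psi_t-\varphi_n(t,Y_t)|\le1/8 .
\end{equation}
Let $Z_n$ be the set of $t\in(0,S)$ with $\varphi_i(t,Y_t)\in\Lambda^0$ for all $i\le n$, and let $Z_0=(0,S)$. Up to finitely many points, $Z_n$ is a union of $n$-intervals. By assumption, for a.e.\ $t\in Z_{n-1}$,
\begin{equation}\label{obey}
\varphi_n(t,Y_t)\in\Lambda^\pm\quad\Longrightarrow\quad A_t'=\pm\kappa .
\end{equation}

\smallskip\noindent\emph{Step 2: $A$ hardly moves on $Z_n$.}
Let $I\subset Z_{n-1}$ be an $(n-1)$-interval. By \eqref{follow} and \eqref{obey}, the Lipschitz function $\psi$ has positive derivative at almost every time when it lies in $(\frac18,\frac78)+4\Z$. So it cannot cross any of these intervals downwards. Likewise it cannot cross any interval of $(\frac{17}8,\frac{23}8)+4\Z$ upwards. Hence its oscillation on $I$ is at most $5$, and that of $A$ is at most $5\eta_n$.

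Use this with $n+1$ in place of $n$, and sum over the $n$-intervals in $Z_n$. By \eqref{eta},
\begin{equation}\label{flat}
\Big|\int_s^tA_v'\,\ind_{Z_n}(v)\,\d v\Big|\le5\eta_{n+1}N_n\le\eta_n/8,\qquad 0\le s\le t\le S .
\end{equation}

\smallskip\noindent\emph{Step 3: the rule is seldom in force.}
Let again $I\subset Z_{n-1}$ be an $(n-1)$-interval, with left endpoint $s$. Put
\[
\tilde\psi_t=\psi_t-\frac1{\eta_n}\int_s^tA_v'\,\ind_{Z_n}(v)\,\d v .
\]
By \eqref{follow} and \eqref{flat}, $|\tilde\psi_t-\varphi_n(t,Y_t)|\le1/4$. Almost everywhere on $I$, the derivative of $\tilde\psi$ is $0$ when $\varphi_n\in\Lambda^0$, and $\pm\kappa/\eta_n$ when $\varphi_n\in\Lambda^\pm$.

Take a $4$-periodic $C^1$ function $\Phi$ with $|\Phi'|\le1$, $\Phi'=1$ on $[-\frac14,\frac54]$ and $\Phi'=-1$ on $[\frac74,\frac{13}4]$. Then
\[
\frac{\d}{\d t}\Phi(\tilde\psi_t)=\frac{\kappa}{\eta_n}\ind_{I\setminus Z_n}(t)\qquad\text{a.e.\ on }I .
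\]
The oscillation of $\Phi$ is at most $2$, so $I\setminus Z_n$ has measure at most $2\eta_n/\kappa$. Summing over $I$ and using \eqref{eta} gives $|Z_{n-1}\setminus Z_n|\le S2^{-n-1}$.

\smallskip\noindent It follows that $Z=\bigcap_nZ_n$ has measure at least $S/2$. Letting $n\to\infty$ in \eqref{flat} shows that $A'=0$ a.e.\ on $Z$. This contradicts $|A'|=\kappa$.
\end{proof}

\subsection{Construction of the cost}\label{costsec}

\begin{theo}\label{main}
Assume \textnormal{(A.1)} and \textnormal{(A.2)}, with $\rho=0$, $G^y>0$ and $\chi$ not constant. For every bounded set of initial states there is a function $h$ satisfying \textnormal{(A.3)} such that, from each of these states, no relaxed control is optimal. The infimum is finite. It is approached by two-valued strict controls which are adapted to $B^x$ and have uniformly bounded $\xi$.
\end{theo}

\begin{proof}
We use the normalization \eqref{norm} and define $h$ by \eqref{hdef}, with $V$ and $r$ as follows.

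\smallskip\noindent\emph{Step 1: the function $V$.}
Let $p:\R^2\to[0,1]$ be smooth, and positive exactly on the open set $\bigcup_w(\R\setminus D_w)\times\Gamma_w$. Let $f$ be a smooth probability density which is positive exactly on $(1,2)$. Put $\ell=L+4$. Let $q$ be the function which is $\ell$-periodic in $y$ and satisfies
\[
q(x,y)=p(x,y)+\Big(\ell-\int_0^1p(x,v)\d v\Big)f(y),\qquad -L-1\le y\le3 .
\]
Its mean over a period is $1$, so $W(x,y)=\int_0^y(q(x,v)-1)\d v$ is smooth and $\ell$-periodic in $y$. Choose a smooth function $\vartheta(t,x)$ with values in $[0,1]$, equal to $1$ on $[0,S]\times[-R,R]$ and to $0$ outside
\[
Q=[0,3T/4]\times[-R-1,R+1].
\]
Set
\[
V(t,x,y)=\vartheta(t,x)W(x,y)+c\,(T-t)\tanh(x+R+2).
\]
Then $1+V_y=1-\vartheta+\vartheta q\ge0$. We fix $c$ so large that, for $t<T$,
\begin{equation}\label{V}
V_{xx}<0\ \text{ if }|x|\le R+1,\qquad V_x>0,\qquad V_x\ge1\ \text{ if }(t,x)\in Q .
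\end{equation}
The last two properties are needed only for Theorem \ref{random}.

\smallskip\noindent\emph{Step 2: the function $r$.}
Choose smooth nonnegative functions $r_0$ and $r_n^\pm$ of $(t,x,y)$ which are $\ell$-periodic in $y$ and vanish unless $t<S$ and $|x|<R$. For such $(t,x)$ we require that
\begin{itemize}
\item $r_0=0$ exactly when $(x,y)\in C+\{0\}\times\ell\Z$;
\item for $y\in K$, $r_n^\pm>0$ exactly when $(t,y)\in O_n^\pm$.
\end{itemize}
Scale $r_n^\pm$ so that its $C^n$ norm is at most $2^{-n}$. Let $r_*(x)\ge0$ be smooth, zero for $|x|\le R$, and at least $\sup|V_{xx}|$ for $|x|\ge R+1$. Define
\[
r=|u-u_+|\,|u-u_-|+r_0+\sum_{n\ge1}\big(r_n^+|u-u_+|+r_n^-|u-u_-|\big)+r_*\big(\chi(u)-\chi(u_-)\big)^2 .
\]
Then $r$ and $h$ satisfy (A.3). Moreover $\Delta\ge0$. For $|x|\le R+1$ this follows from \eqref{V}, and for other $x$ from $\operatorname{Var}_\mu(\chi)\le\int(\chi-\chi(u_-))^2\d\mu$. By \eqref{id}, every control has $J\ge V(0,x_0,y_0)$.

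\smallskip\noindent\emph{Step 3: this bound is the infimum.}
Fix $j\ge1$. Use the action $u_+$ when $(t,Y_t)\in O_1^+\cup\dots\cup O_j^+$, and the action $u_-$ otherwise. On each of the finitely many intervals $(\alpha_w,\beta_w]$ with $w$ of length $j$, this action is a deterministic function of time. Hence $x$ can be constructed on these intervals one after another, and it is adapted to $B^x$. With $x$ so defined, take $\xi=Y-y_0$, which is at most $L+1$.

By Lemma \ref{counter}(i), the last term of \eqref{id} vanishes. Indeed, the levels in $(y_0,0)$ are passed at time $0$, the set $K$ is null, and the levels in $\Gamma_w$ are passed when $x\in D_w\cap[-R,R]$. The variance term in $\Delta$ vanishes since the control is strict. By the same lemma $r_0=0$ along the trajectory, and $u_+$ is used only when $|x|\le R$. As the sets $O_n^\pm$ are disjoint, the only terms of $r$ which can be nonzero are $r_n^+|u_--u_+|$ with $n>j$. Therefore
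\[
J\le V(0,x_0,y_0)+T\,|u_+-u_-|\,2^{-j}.
\]

\smallskip\noindent\emph{Step 4: the infimum is not attained.}
For an optimal control, both integrals in \eqref{id} vanish almost surely. If $y_t>1$ for some $t<\zeta$, then an interval of levels in $(1,2)$ is passed before $\zeta$. This is impossible, because $1+V_y=q>0$ there. So $-L\le y_t\le1$ for $t<\zeta$.

Since $r_0(t,x_t,y_t)=0$ for a.e.\ $t<\zeta$, we get $(x_t,y_t)\in C$ for a.e.\ $t<\zeta$. By left continuity this holds for all $t\in(0,\zeta)$, which is condition (a) of Lemma \ref{counter}. Condition (b) follows from the choice of $p$ and the vanishing of the last integral in \eqref{id}. Hence $y=Y$ before $\zeta$.

For a.e.\ $t<\zeta$, the first term of $r$ forces $\mu_t$ to be carried by $\{u_-,u_+\}$. As $V_{xx}<0$, also $\operatorname{Var}_{\mu_t}(\chi)=0$, so $\mu_t$ is a Dirac mass. The terms $r_n^\pm$ place it at $u_\pm$ when $(t,Y_t)\in O_n^\pm$. This contradicts Lemma \ref{rule}.
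\end{proof}

\begin{remark}
With $U=\{1,2\}$, $\chi(u)=u$ and $\upsilon=0$ we obtain the example \eqref{ex}. With $G^x=G^y=1$ we obtain a counterexample to \cite[Theorem 3.1]{A}, by Remark \ref{rem}. There is no gap between values here. If $\chi^2$ is averaged instead of $\chi$, then \eqref{id} holds with $\Delta=r\ge0$. So by Step 3, the strict problem and both relaxations have the same value $V(0,x_0,y_0)$.
\end{remark}

\subsection{Random coefficients}

Noise in $y$ hides the digits of the counter from the cost. A random drift can reveal them again, by making the controller report the value of the noise.

\begin{theo}\label{random}
Let $\rho>0$, $G^x=0$ and $G^y=1$, and fix a bounded set of initial states. There are constants $\ell,\lambda>0$ and a running cost satisfying \textnormal{(A.3)} such that the problem with
\[
U=\{1,2\}\times[0,\ell],\qquad \chi(u,z)=u,\qquad
\upsilon_t(u,z)=\lambda\operatorname{dist}(z-\rho B^y_t,\ell\Z)
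\]
has no optimal relaxed control from any of these states.
\end{theo}

\begin{proof}
After translating $y$, take $\ell,V,h$ from the proof of Theorem \ref{main} for the example \eqref{ex}. The function $h$ is $\ell$-periodic in $y$, and it does not depend on $y$ when $(t,x)\notin Q$. Let $\lambda=1+\sup|h_y|$, and use the running cost $h(t,x,y-z,u)$.

Given a control, let $\bar\mu_t$ be the first marginal of $\mu_t$, and let $\bar y_t=y_t-\rho B^y_t=y_0+\xi_t$. Apply It\^o's formula to $V(t,x_t,\bar y_t)$. The cost equals the right hand side of \eqref{id}, written for $(x,\bar y,\bar\mu)$, plus
\[
\E\int_0^T\!\!\int_U\Big[h(t,x_t,y_t-z,u)-h(t,x_t,\bar y_t,u)+\upsilon_t(u,z)V_x(t,x_t,\bar y_t)\Big]\mu_t(\d u,\d z)\,\d t .
\]
By periodicity, the bracket vanishes when $\upsilon_t(u,z)=0$. Otherwise it is strictly positive for $t<T$, by \eqref{V} and the choice of $\lambda$. So the cost is at least $V(0,x_0,y_0)$. This bound is approached by the controls of Step 3, supplemented with $z_t=\rho B^y_t\bmod\ell$.

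If a control attained the bound, its drift would vanish a.e. Then $(\bar\mu,\xi)$ would be a control for \eqref{ex} with state $(x,\bar y)$ and cost $V(0,x_0,y_0)$, contrary to Theorem \ref{main}.
\end{proof}

\noindent In the coordinates $(x+y,y)$ both singular coefficients equal $1$. The example then satisfies all assumptions of \cite{A}, and it remains uniformly elliptic.

\section{Existence in the remaining cases}\label{pos}

We return to (A.1)--(A.3). Write $X=(x,y)$ and $G=(G^x,G^y)$, and let
\[
\mathcal L^\mu=\upsilon(\mu)\partial_x+\tfrac12\chi(\mu)^2\partial_{xx}+\tfrac12\rho^2\partial_{yy}.
\]
The constant $c$ may change from line to line.

\begin{lem}\label{tight}
Let $(\mu^k,\xi^k)$ be relaxed controls with states $X^k$, such that $J(\mu^k,\xi^k)$ converges to a finite limit. Assume that either
\begin{itemize}
\item[(i)] $\chi$ is constant, or
\item[(ii)] $\rho>0$, each $\xi^k$ is continuous, and $\mu^k_t=\hat\mu(t,X^k_t)$ for one Borel function $\hat\mu$.
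\end{itemize}
Then there is a relaxed control with $J(\mu,\xi)\le\lim_kJ(\mu^k,\xi^k)$.
\end{lem}

\begin{proof}
We use the compactness method, cf.\ \cite{HS}. Since $h$ is bounded, so is $\E\xi^k_T$. Hence
\[
\big(B^k,\ X^k-G\xi^k,\ \d\xi^k,\ \mu^k_t(\d u)\d t\big)
\]
is tight, for the uniform topology in the first two entries and the weak topology of finite measures in the last two. By Skorohod's theorem we may assume that a subsequence converges almost surely to some $(B,m,\pi,\Pi)$.

Put $\xi_t=\pi([0,t))$ and $X=m+G\xi$. Then $X^k_t\to X_t$ whenever $\pi(\{t\})=0$, and $\E\xi_T\le\liminf\E\xi^k_T$. For $t$ outside a countable set, the independence of the future increments of $B^k$ from the past at time $t$ carries over to the limit. So $B$ is a Brownian motion in the usual augmentation of the filtration generated by the limit.

In case (i), write $\Pi=\mu_t(\d u)\d t$ with $\mu$ progressively measurable. The drift and the running cost converge, and the stochastic integral is $\chi B^x$. So $(\mu,\xi)$ has the required property.

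In case (ii) we use Krylov's estimate \cite[Lemma 4.1]{K20}. For a continuous planar semimartingale $X$ with bounded, uniformly elliptic diffusion matrix, and any Borel $f\ge0$, it gives
\[
\E\int_0^Tf(t,X_t)\d t\le c\,\|f\|_{L^3}.
\]
The constant depends on the finite variation part only through a bound on its expected total variation. The estimate therefore holds for $X^k$ uniformly in $k$, and it passes to the limit $X$. Approximating locally in $L^3$ by continuous functions, we get $f(\cdot,X^k)\to f(\cdot,X)$ in $L^2([0,T]\times\Omega)$ for every bounded Borel $f$.

Thus the drift, the diffusion coefficient and the running cost converge strongly in $L^2$ to those of $\mu_t=\hat\mu(t,X_t)$. The stochastic integrals converge in probability, as one sees by replacing the integrands by their averages over the preceding step of a fine time grid. So $X$ is the state of $(\mu,\xi)$, and the claim follows.
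\end{proof}

\begin{theo}\label{exist}
Assume \textnormal{(A.1)} and \textnormal{(A.2)}. An optimal relaxed control exists for every initial state and every $h$ satisfying \textnormal{(A.3)} if and only if
\[
\chi\text{ is constant},\qquad\text{or}\qquad\rho>0,\qquad\text{or}\qquad G^y=0 .
\]
\end{theo}

\begin{proof}
Necessity is Theorem \ref{main}. If $\chi$ is constant, apply Lemma \ref{tight} to a minimizing sequence. If $G^y=\rho=0$, then $y$ is constant, and the problem is unchanged if we replace $h$ by $h(t,x,y_0,u)$ and $\rho$ by $1$. So let $\rho>0$. It suffices to find a minimizing sequence as in Lemma \ref{tight}(ii).

\smallskip\noindent\emph{Step 1: penalization.}
Let $V^j(t,X)$ be the value function when $\xi$ is restricted to be Lipschitz with constant $j$. This problem is uniformly parabolic, with a compact control set and smooth data. Its value function is therefore a $C^{1,2}_b$ solution of the Bellman equation \cite[Section IV.4]{FS},
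\begin{equation}\label{hjb}
V^j_t+\min_\mu\big(\mathcal L^\mu V^j+h(\cdot,\mu)\big)=j\,(1+G\cdot\nabla V^j)^-,\qquad V^j(T,\cdot)=0 .
\end{equation}
The increments of the state do not depend on the starting point. So $V^j(t,\cdot)$ is an infimum of functions with uniformly bounded first and second derivatives. This gives $|\nabla V^j|\le c$ and $\nabla^2V^j\le cI$. Shifting a control in time, and either truncating it or continuing it with constant $\xi$, gives $|V^j_t|\le c$.

The left hand side of \eqref{hjb} is thus at most $c$, so that
\begin{equation}\label{grad}
1+G\cdot\nabla V^j\ge-c/j .
\end{equation}
It is also nonnegative. Together with ellipticity and the upper bound on $\nabla^2V^j$, this gives $|\nabla^2V^j|\le c$.

Along a subsequence, $V^j\to V$ and $\nabla V^j\to\nabla V$ locally uniformly. The limit has bounded Sobolev derivatives $V_t$, $\nabla V$, $\nabla^2V$, and $1+G\cdot\nabla V\ge0$. Consider the relatively open set
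\[
\mathcal O=\{t<T,\ 1+G\cdot\nabla V>0\}.
\]
On its compact subsets, the right hand side of \eqref{hjb} vanishes for large $j$. The interior Evans--Krylov estimates \cite{K87} then bound the H\"older norms of $V^j_t$ and $\nabla^2V^j$ locally. So on $\mathcal O$ the function $V$ is a classical solution of
\[
V_t+\min_\mu\big(\mathcal L^\mu V+h(\cdot,\mu)\big)=0 .
\]

For an arbitrary control, It\^o's formula with \eqref{hjb} and \eqref{grad} yields $J\ge V^j(0,X_0)-(c/j)\E\xi_T$. Hence $J\ge V(0,X_0)$.

\smallskip\noindent\emph{Step 2: a minimizing sequence with a fixed feedback.}
Let $\hat\mu$ be a Borel selection of the minimizer on $\mathcal O$, extended by a constant outside $\mathcal O$. Consider \eqref{state} with
\[
\mu^k_t=\hat\mu(t,X^k_t),\qquad \d\xi^k_t=k\,\ind_{\mathcal O^c}(t,X^k_t)\d t .
\]
This equation has bounded measurable coefficients and is uniformly elliptic. So it has a weak solution, along which It\^o's formula holds for functions with bounded Sobolev derivatives \cite[Sections 2.6 and 2.10]{K80}. Since $G\cdot\nabla V=-1$ outside $\mathcal O$ for $t<T$, we obtain
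\begin{align*}
J(\mu^k,\xi^k)&=V(0,X_0)+\E\int_0^T\ind_{\mathcal O^c}\big(V_t+\mathcal L^{\hat\mu}V+h(\cdot,\hat\mu)\big)(t,X^k_t)\d t\\
&\le V(0,X_0)+\frac ck\,\E\xi^k_T .
\end{align*}
As $\xi^k_T\le kT$, the costs are bounded, and hence so is $\E\xi^k_T$. It follows that $J(\mu^k,\xi^k)\to V(0,X_0)$, and Lemma \ref{tight} completes the proof.
\end{proof}

\section{A financial application}\label{fin}

Consider an insurer who buys proportional reinsurance and may inject capital, in the diffusion approximation of \cite{ES}. The retention level $u_t$ lies in an interval $[u_-,u_+]$ with $0<u_-<u_+\le1$. If $\xi_t$ is the capital injected before time $t$, the surplus is
\[
x_t=x_0+\int_0^t(b_1u_s-b_0)\d s+\int_0^t\sigma u_s\,\d B^x_s+\xi_t ,
\]
with constants $b_0,b_1$ and $\sigma>0$. In place of a solvency constraint we take a running penalty $h_0+uh_1$ with smooth $h_0,h_1$. The insurer minimizes the expected sum of the penalty and the injected capital. With $U=\{u_-,u_+\}$, a retention level is exactly a measure on $U$, so this is a problem of the form \eqref{state}--\eqref{cost}. Theorems \ref{main} and \ref{exist} give the following.
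\begin{itemize}
\item[(i)] If $h_0,h_1$ depend only on $(t,x_t)$, an optimal policy always exists. This is the case $G^y=0$.
\item[(ii)] If they may also depend on the accumulated injections $y_t=\xi_t$, there are smooth penalties for which no optimal policy exists on any probability space.
\item[(iii)] If they depend on the injections only through $y_t=\xi_t+\rho B^y_t$, for any $\rho>0$, an optimal policy again always exists.
\end{itemize}

\begin{remark}
The penalties in \textnormal{(ii)} are constructed for the purpose, and they are not convex in the state. Our results do not decide existence for the particular bond models in \cite[Section 5]{A}, whose coefficients are proportional to the state, nor for the problem of \cite{AD}, which has no singular control. They do not contradict the maximum principle of \cite{A}, which takes an optimal control as given.
\end{remark}

\end{document}
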